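\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\GLERP}{\operatorname{GLERP}}
\newcommand{\GIDER}{\operatorname{GIDER}}
\newcommand{\GFOLD}{\operatorname{GFOLD}}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Geodesic Interpolation on the Grassmann Manifold at Minimal Cost:\\ GFOLD and Foldable Stencils}
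\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article asks how many geodesic steps are needed to interpolate \(n+1\) subspaces with local order \(n+1\). The recursive interpolant \(\GIDER_n\) uses \(n(n+1)/2\) evaluations of the two-point interpolant \(\GLERP\), whereas \(n\) affine steps suffice in a vector space. We consider all schemes built from \(\GLERP\) alone, with parameters independent of the data and of the mesh size, on \(\Gr(r,m)\) with \(0<r<m\) and \(m\ge3\). We prove that \(n\) steps suffice at every target if and only if the nodal polynomial is a polynomial of degree at most four composed with finitely many quadratics. For equally spaced nodes this happens exactly when \(n\in\{1,2,3,5,7\}\). For the zeros of a Chebyshev polynomial it happens exactly when \(n+1\) is \(2^k\) or \(3\cdot2^k\). For arbitrary nodes, \(\cO(n^{3/2})\) steps suffice. Finally, we analyze the optimal scheme at \(2^k\) Chebyshev nodes as the degree grows. Under a decay and smallness condition on the Chebyshev coefficients of the curve, independent of \(n\), \(r\), and \(m\), every step avoids the cut locus and the classical Chebyshev error bound holds up to a constant factor.
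\end{abstract}

\section{Introduction}

Subspace-valued data occur in reduced-order modeling and in many other matrix computations, and they are naturally interpolated on the Grassmann manifold \(\Gr(r,m)\). The simplest intrinsic operation on this manifold is to follow the geodesic through two points. Leung \cite{Leung} calls this operation \(\GLERP\) and inserts it into Neville's algorithm, as was also done by Mosquera et al.\ \cite{Mosquera}. The resulting interpolant \(\GIDER_n\) needs no reference subspace. Its local order \(n+1\) at equally spaced nodes is the subject of \cite{Leung}; see \cite{LeungSphere} for the spherical counterpart. The price, noted in \cite{Leung}, is the number of exponentials and logarithms: one value of \(\GIDER_n\) takes \(n(n+1)/2\) evaluations of \(\GLERP\).

The present work asks how many of these evaluations are necessary. In a vector space, a value of the Lagrange interpolant is a weighted average of \(n+1\) points, and it can be assembled from \(n\) binary averages in many equivalent ways. On a curved manifold these ways are no longer equivalent. The question is whether any of them retains the order \(n+1\).

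Several related constructions are available. Wallner and Dyn \cite{WallnerDyn} transfer linear subdivision rules to manifolds by repeated geodesic averaging. Dyn and Sharon \cite{DynSharon} point out that the arrangement of the averages is the difficult choice, and they propose an inductive mean, using \(n\) averages, that is suited to proofs of contractivity. Tangent-space interpolation \cite{AmsallemFarhat,Jacobsson} and other coordinate methods \cite{Niu} attain high order at a cost linear in \(n\), but they select a chart and add vectors in it. Among schemes made of geodesic steps alone, we know of no earlier family that attains order \(n+1\) with \(o(n^2)\) steps.

The first contribution is an operation that we call folding. If the nodes are symmetric, one joins each sample to its mirror image by a geodesic and evaluates all these geodesics at the target. The results are samples of a new smooth curve, with half as many nodes and with mesh size \(h^2\) in place of \(h\). At \(2^k\) Chebyshev nodes the operation can be repeated until one point remains. This gives an interpolant \(\GFOLD_n\) of order \(n+1\) with only \(n\) steps. In a vector space, folding is the even--odd splitting behind the fast Fourier transform \cite{CooleyTukey}, in the form used for tables of polynomial values in \cite{FRI}. The point here is that it loses no order in the presence of curvature.

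The second contribution, and the main result, is a converse. Theorem~\ref{thm:main} shows that for \(m\ge3\), order \(n+1\) is attainable with \(n\) steps at infinitely many targets only if repeated folding reduces the stencil to at most four nodes. The proof extracts one curvature condition from a perturbation of a geodesic and then studies its poles as a function of the target. In particular, the minimal cost is attained at six and at eight equally spaced nodes, but not at five, at seven, or at more than eight.

Two further results complete the analysis. Theorem~\ref{thm:general} gives order \(n+1\) on every stencil with \(\cO(n^{3/2})\) steps; we do not know whether this exponent is sharp. Theorem~\ref{thm:uniform} gives an error bound for \(\GFOLD_n\) whose smallness hypothesis and constants do not depend on the degree or on the dimensions. Throughout, the \(\GLERP\) parameters may depend on the nodes and on the target, but not on the data or on the mesh size, as is the case for \(\GIDER_n\).

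Section~\ref{sec:background} fixes the geometry and the notion of cost. Section~\ref{sec:fold} introduces folding, and Section~\ref{sec:minimal} characterizes the stencils of minimal cost. Section~\ref{sec:general} treats arbitrary stencils. Section~\ref{sec:uniform} proves the estimate that is uniform in the degree. Section~\ref{sec:comparison} compares the methods, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

We fix \(0<r<m\) with \(m\ge3\). This excludes only the flat circle \(\Gr(1,2)\) among the Grassmannians of positive dimension. The number of nodes is always denoted by \(N=n+1\).

\subsection{Geodesics on the Grassmann Manifold}

With its canonical metric, \(\Gr(r,m)\) is a real-analytic symmetric space; see \cite{Edelman,Leung} for matrix formulas. Two subspaces form an \emph{admissible} pair if all their principal angles are smaller than \(\pi/2\). Equivalently, their orthogonal projectors differ by less than one in the spectral norm. For such a pair and any real \(\lambda\), set
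\[
    \GLERP(\cY_0,\cY_1;\lambda)=\Exp_{\cY_0}\bigl(\lambda\Log_{\cY_0}\cY_1\bigr).
\]
This map is analytic, commutes with isometries, and is unchanged when \((\cY_0,\cY_1,\lambda)\) is replaced by \((\cY_1,\cY_0,1-\lambda)\). We call \(1-\lambda\) and \(\lambda\) the weights of \(\cY_0\) and \(\cY_1\).

\subsection{Schemes, Cost, and Order}

A \emph{stencil} is a set \(X\) of \(N\) distinct real numbers, and a \emph{target} is a real number \(t\). The Lagrange weight of \(x\in X\) at \(t\) is denoted by \(L_x\). These weights sum to one, and none of them vanishes if \(t\notin X\).

\begin{definition}[Scheme of full order]
A \emph{scheme} starts from a list of \(N\) subspaces indexed by \(X\). Each of its steps appends \(\GLERP(\cY,\cY';\lambda)\) to the list, where \(\cY,\cY'\) are specified earlier entries and \(\lambda\) is a specified real number. One entry is designated as the output. The \emph{cost} is the number of steps. The output defines an analytic map \(\Phi\) near the diagonal of \(\Gr(r,m)^N\). The scheme has \emph{full order} at \((X,t)\) if
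\begin{equation}\label{eq:order}
    d_{\Gr}\Bigl(\Phi\bigl((\gamma(hx))_{x\in X}\bigr),\gamma(ht)\Bigr)=\cO(h^N),
    \qquad h\to0^+,
\end{equation}
for every smooth curve \(\gamma\) defined near \(0\). The least cost of such a scheme is denoted by \(\kappa(X,t)\).
\end{definition}

Clearly \(\kappa(X,t)=0\) for \(t\in X\). We record two elementary properties of schemes.

\begin{lemma}[Uniformity]\label{lem:uniform}
Suppose that \eqref{eq:order} holds for all analytic curves. Fix a chart, a compact set \(K\) in its domain, and \(R>0\). Let \(\gamma:J\to K\) be a \(C^N\) curve on an interval \(J\ni0\), whose coordinate derivatives of orders \(1,\ldots,N\) are bounded by \(a\le R\). Then the error in \eqref{eq:order} is at most \(Cah^N\) whenever \(0<h\le h_0\) and \(J\) contains \(hX\) and \(ht\). The constants \(C\) and \(h_0\) do not depend on \(\gamma\) or \(a\). They are also uniform over schemes of full order that differ only in their parameters and targets, if these remain bounded.
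\end{lemma}

\begin{proof}
The coordinate error \(e(h)\) is a \(C^N\) function of \(h\). Its derivatives of order less than \(N\) at \(0\) are unchanged if \(\gamma\) is replaced by its Taylor polynomial, so they vanish. By the chain rule, each term of \(e^{(N)}\) is a bounded factor times at least one derivative of \(\gamma\). Taylor's theorem gives the claim.
\end{proof}

Applying the lemma to the curves \(s\mapsto\gamma(c_1s+c_0h)\), \(c_1\ne0\), shows that full order is preserved by a simultaneous affine change of \(X\) and \(t\). We use this without further comment.

\begin{lemma}[Normal-coordinate expansion]\label{lem:odd}
Suppose that a scheme computes \(\sum_x a_xv_x\) when it is run in a vector space. In normal coordinates at any point, \(\Phi\) is an odd analytic map, and
\[
    \Phi(v)=\sum_x a_xv_x+\Phi_3(v)+\cO(\norm{v}^5),
\]
where \(\Phi_3\) is a homogeneous cubic. All nonlinear terms vanish if the \(v_x\) are multiples of one vector.
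\end{lemma}

\begin{proof}
The geodesic symmetry \(v\mapsto-v\) is an isometry, so it commutes with \(\Phi\). The linear part of each step at the origin is the corresponding affine combination. On a geodesic through the origin, each step equals that combination.
\end{proof}

\begin{prop}[Lower bound]\label{prop:lower}
Let \(t\notin X\). A scheme of full order has \(a_x=L_x\) for all \(x\), and \(\kappa(X,t)\ge N-1\). A scheme of full order and cost \(N-1\) is a binary tree in which each input occurs as exactly one leaf.
\end{prop}

\begin{proof}
We have \(\sum_xa_x=1\), and the curves \(\gamma(s)=\Exp_{\cY}(s^dv)\) give \(\sum_xa_xx^d=t^d\) for \(1\le d<N\). Hence \(a_x=L_x\ne0\), and every input influences the output. Let \(N\ge2\), discard the steps that do not lead to the output, and suppose that \(c\) steps remain. The \(N\) inputs and the \(c-1\) intermediate results must all occur among the \(2c\) arguments. Thus \(c\ge N-1\), with equality only if each occurs once.
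\end{proof}

Conversely, any \(N\) nonzero weights with sum one are realized in a vector space by a scheme of cost \(N-1\). Sort them in decreasing order, so that all partial sums are positive, and average in one point at a time. On the manifold this scheme is the \emph{inductive mean} of \cite{DynSharon}.

\section{GFOLD: Folded Geodesic Interpolation}\label{sec:fold}

Let \(T_N\) be the Chebyshev polynomial of the first kind. For even \(N\), the identity \(T_N=T_{N/2}\circ T_2\) shows that \(T_2(s)=2s^2-1\) maps the zeros of \(T_N\) two-to-one onto the zeros of \(T_{N/2}\). The following construction merges the two samples over each image.

\begin{definition}[The interpolant \(\GFOLD_n\)]\label{def:gfold}
Let \(N=n+1=2^k\), and let a subspace \(\mathcal F_0(s)\) be given at each zero \(s\) of \(T_N\). For \(t\in[-1,1]\), put \(\tau_j=T_{2^j}(t)\). For \(j=0,\ldots,k-1\) and each positive zero \(s\) of \(T_{N/2^j}\), set
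\begin{equation}\label{eq:gfold}
    \mathcal F_{j+1}(2s^2-1)
    =\GLERP\Bigl(\mathcal F_j(-s),\mathcal F_j(s);\frac{\tau_j+s}{2s}\Bigr).
\end{equation}
The value of the interpolant is \(\GFOLD_n(t)=\mathcal F_k(0)\).
\end{definition}

The cost is \(N/2+N/4+\cdots+1=n\), and the steps form \(\log_2N\) parallel layers. The parameters are polynomials in \(t\), so the interpolant is analytic wherever its steps are admissible. If \(t\) is a node, then \(\tau_j\) is a node of level \(j\), and \eqref{eq:gfold} gives \(\mathcal F_{j+1}(\tau_{j+1})=\mathcal F_j(\tau_j)\). Hence \(\GFOLD_n\) matches all the data.

\subsection{Folding Doubles the Order}

\begin{lemma}[Chords of an analytic curve]\label{lem:chord}
Let \(F\) be an analytic curve near \(0\), possibly depending analytically on a further parameter. Then
\[
    \mathcal C_F(a,b;c)=\GLERP\Bigl(F(a),F(b);\frac{c-a}{b-a}\Bigr)
\]
extends analytically, in all variables, to a neighborhood of \(a=b=c=0\). It is symmetric in \(a\) and \(b\), and \(\mathcal C_F(a,b;b)=F(b)\).
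\end{lemma}

\begin{proof}
In a chart, \(\Log_{F(a)}F(b)\) is analytic and vanishes for \(b=a\). It therefore equals \((b-a)V(a,b)\) with \(V\) analytic, and
\begin{equation}\label{eq:chord}
    \mathcal C_F(a,b;c)=\Exp_{F(a)}\bigl((c-a)V(a,b)\bigr).
\end{equation}
The two identities hold for \(a\ne b\), and hence everywhere by continuity.
\end{proof}

\begin{prop}[Folding]\label{prop:fold}
Let \(X=-X\) have an even number \(N\) of nodes, and let \(X'=\{x^2:x\in X\}\). Consider the scheme that first forms
\[
    \cY'_{x^2}=\GLERP\Bigl(\cY_{-x},\cY_x;\frac{t+x}{2x}\Bigr),
    \qquad x\in X,\ x>0,
\]
and then applies a scheme of full order at \((X',t^2)\). This scheme has full order at \((X,t)\). In particular,
\begin{equation}\label{eq:foldcost}
    \kappa(X,t)\le N/2+\kappa(X',t^2).
\end{equation}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:uniform}, we may assume that \(\gamma\) is analytic. The map \(\mathcal C_\gamma(-s,s;c)\) is analytic and even in \(s\). Hence it equals \(G(s^2;c)\), where \(G\) is analytic near \((0,0)\), and \(G(c^2;c)=\gamma(c)\). For the data \(\cY_x=\gamma(hx)\), this gives
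\[
    \cY'_{u}=G(h^2u;ht)\quad(u\in X'),
    \qquad
    \gamma(ht)=G(h^2t^2;ht).
\]
The second stage thus interpolates the curve \(G(\,\cdot\,;ht)\) with mesh size \(h^2\). The derivatives of this curve are bounded uniformly for small \(h\). By Lemma~\ref{lem:uniform}, the error is \(\cO((h^2)^{N/2})=\cO(h^N)\).
\end{proof}

Each layer of \eqref{eq:gfold} is a fold followed by the affine change \(u\mapsto2u-1\). Consequently, for a \(C^{n+1}\) curve sampled at the Chebyshev nodes of \([-h,h]\), the error of \(\GFOLD_n\) is \(\cO(h^{n+1})\), uniformly on that interval.

\subsection{Foldable Stencils}

\begin{definition}[Foldable stencil]
Every stencil with at most four nodes is \emph{foldable}. A larger stencil \(X\) is foldable if it has an even number of nodes, is symmetric about a point \(c\), and \(\{(x-c)^2:x\in X\}\) is foldable.
\end{definition}

Completing the square shows that \(X\) is foldable exactly when
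\[
    \prod_{x\in X}(s-x)=(f\circ q_k\circ\cdots\circ q_1)(s)
\]
for some \(k\ge0\), real quadratics \(q_i\), and a real polynomial \(f\) of degree at most four.

\begin{prop}[Sufficiency]\label{prop:sufficient}
If \(X\) is foldable, then \(\kappa(X,t)=N-1\) for every \(t\notin X\).
\end{prop}

\begin{proof}
By Propositions~\ref{prop:lower} and~\ref{prop:fold}, it is enough to construct a scheme of cost \(N-1\) when \(N\le4\). Take the inductive mean with weights \(L_x\). In normal coordinates at \(\gamma(0)\), the samples are \(v_x=hx\gamma'(0)+\cO(h^2)\). The cubic \(\Phi_3\) vanishes on their leading parts, so \(\Phi(v)=\sum_xL_xv_x+\cO(h^4)\). The linear term approximates the coordinates of \(\gamma(ht)\) to within \(\cO(h^N)\).
\end{proof}

\subsection{The Case of Six Equally Spaced Nodes}

Take \(X=\{\pm1,\pm3,\pm5\}\) and \(t=0\). The fold produces the geodesic midpoints \(\mathcal M_x\) of \(\cY_{-x}\) and \(\cY_x\), for \(x=1,3,5\). The Lagrange weights of \(X'=\{1,9,25\}\) at \(0\) are \(150/128\), \(-25/128\), and \(3/128\). Therefore
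\[
    \GLERP\Bigl(\GLERP\bigl(\mathcal M_1,\mathcal M_5;\tfrac1{51}\bigr),\mathcal M_3;-\tfrac{25}{128}\Bigr)
\]
has order six. It uses five steps, where \(\GIDER_5\) uses fifteen.

\section{Stencils of Minimal Cost}\label{sec:minimal}

We now prove the converse of Proposition~\ref{prop:sufficient}. The three lemmas of this section are stated under the following assumption.

\begin{assump}\label{ass:tree}
The stencil \(X\) has \(N\ge5\) nodes. One fixed binary tree with leaf set \(X\) carries a scheme of full order at \((X,t)\) for infinitely many targets \(t\notin X\), which we call \emph{good}.
\end{assump}

Identify each vertex with the set \(S\subset X\) of leaves below it, and write \(x\) for the leaf \(\{x\}\). Define
\[
    \omega_S(t)=\prod_{x\in S}(t-x),\qquad
    w_x=\frac1{\omega_X'(x)},\qquad
    w_S=\sum_{x\in S}w_x,
\]
and the rational functions
\[
    W_S(t)=\sum_{x\in S}\frac{w_x}{t-x},\qquad
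    p_S(t)=-\frac{w_S}{W_S(t)}.
\]
Then \(L_x=\omega_XW_x\), \(W_X=1/\omega_X\), and \(p_x=x-t\). Moreover, \(\sum_xw_xg(x)=0\) for every polynomial \(g\) of degree at most \(N-2\). In particular, \(w_X=0\) and \(p_X=0\).

At a good target, the product of the weights on the path from a leaf \(x\) to the root is \(L_x\ne0\). Summing over \(x\in S\) shows that the product on the path from \(S\) to the root is \(\omega_XW_S\), and this product is also nonzero. Thus the children \(A,B\) of a vertex \(S\) have weights
\[
    \mu_A=W_A/W_S,\qquad \mu_B=W_B/W_S,
    \qquad\text{and}\qquad p_S=\mu_Ap_A+\mu_Bp_B.
\]
Define rational functions \(D_S\), from the root downward, by
\begin{equation}\label{eq:D}
    D_X=0,\qquad D_A=D_S+p_B(p_A-p_S),
\end{equation}
where \(S\) is the parent and \(B\) the sibling of \(A\). Subtracting the formulas for two siblings gives
\begin{equation}\label{eq:siblings}
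    D_A-D_B=p_S(p_A-p_B).
\end{equation}

Call \(S\) \emph{active} if \(w_S\ne0\). Leaves are active, and the root is not. For an active vertex, put \(\xi_S=w_S^{-1}\sum_{x\in S}w_xx\), and write
\begin{equation}\label{eq:nu}
    W_S=w_S\,\nu_S/\omega_S,\qquad p_S=-\omega_S/\nu_S.
\end{equation}
Here \(\nu_S\) is monic of degree \(|S|-1\) and coprime to \(\omega_S\). Hence the zeros of \(p_S\) are exactly the points of \(S\), and \(p_S=-t+\cO(1)\) at infinity. For an inactive vertex, \(p_S=0\), and we put \(\nu_S=1\).

\subsection{A Curvature Condition}

\begin{lemma}[Curvature condition]\label{lem:curvature}
There are rational functions \(\alpha(t)\) and \(\beta(t)\) such that every active vertex satisfies
\begin{equation}\label{eq:active}
    D_S=p_S\bigl(\alpha\,(\xi_S-t)+\beta-p_S\bigr).
\end{equation}
In particular, every leaf satisfies
\begin{equation}\label{eq:leaf}
    D_x=(\alpha-1)p_x^2+\beta p_x.
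\end{equation}
\end{lemma}

\begin{proof}
The manifold \(\Gr(r,m)\) contains a totally geodesic copy of \(\Gr(1,3)\). For \(r\le m-2\), add a variable line in \(\bR^3\) to a fixed \((r-1)\)-dimensional subspace orthogonal to \(\bR^3\). For \(r=m-1\), pass first to orthogonal complements. We may therefore test the scheme on a small part of the unit sphere.

Fix a good target and translate it to \(0\), so that the nodes become \(p_x\). For \(f(s)=s^d\), \(0\le d\le N-3\), consider the curve with longitude \(s\) and latitude \(\varepsilon f(s)\). At \(\varepsilon=0\), the point computed at the vertex \(S\) lies on the equator at longitude \(hp_S\). Let \(z_S\) be the derivative of its height with respect to \(\varepsilon\) at \(\varepsilon=0\). The geodesic average of unit vectors \(y_A,y_B\) at distance \(\theta\) is \((y_A\sin\mu_A\theta+y_B\sin\mu_B\theta)/\sin\theta\), and its coefficients are analytic in \(\theta^2\). Since all heights vanish at \(\varepsilon=0\),
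\[
    z_S=\frac{\sin\mu_A\theta}{\sin\theta}z_A+\frac{\sin\mu_B\theta}{\sin\theta}z_B,
    \qquad \theta=h(p_A-p_B).
\]
We have \(\sin\mu\theta/\sin\theta=\mu\bigl(1+(1-\mu^2)\theta^2/6+\cO(\theta^4)\bigr)\). By \eqref{eq:D},
\[
    (1-\mu_A^2)(p_A-p_B)^2=(p_A-p_B)^2-(p_S-p_B)^2=(p_A^2-2D_A)-(p_S^2-2D_S).
\]
These terms telescope along the path from a leaf to the root, so
\[
    z_X=h^d\sum_{x\in X}L_xp_x^d\Bigl(1+\frac{h^2}{6}(p_x^2-2D_x)+\cO(h^4)\Bigr).
\]
The error in height is analytic in \((h,\varepsilon)\) and is \(\cO(h^N)\) for each small \(\varepsilon\). Hence \(z_X=f(0)+\cO(h^N)\), and the coefficient of \(h^{d+2}\) vanishes. Since \(\sum_xL_xp_x^{d+2}=0\) and \(L_x=-\omega_Xw_x/p_x\), we obtain
\[
    \sum_{x\in X}w_x\,\frac{D_x}{p_x}\,p_x^d=0,\qquad 0\le d\le N-3.
\]
These are \(N-2\) independent linear equations for the \(N\) numbers \(D_x/p_x\). The affine functions of \(p_x\) solve them, and therefore exhaust their solutions. This proves \eqref{eq:leaf} at each good target. Solving for \(\alpha\) and \(\beta\) from two fixed leaves shows that they are rational in \(t\). Since there are infinitely many good targets, \eqref{eq:leaf} holds identically.

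Finally, with \(\delta=p_A-p_B\), we have
\[
    \mu_AD_A+\mu_BD_B=D_S-\mu_A\mu_B\delta^2,
    \qquad
    \mu_Ap_A^2+\mu_Bp_B^2=p_S^2+\mu_A\mu_B\delta^2.
\]
Thus \(W_S(D_S+p_S^2)\) is additive over the children of a vertex. By \eqref{eq:leaf}, it equals \(-\sum_{x\in S}w_x(\alpha p_x+\beta)\). For active \(S\), this is \eqref{eq:active}.
\end{proof}

Let \(\nu\) be the monic least common denominator of \(\alpha\) and \(\beta\). The next lemma shows that this one polynomial limits the size of every active vertex.

\begin{lemma}[Poles]\label{lem:poles}
For every vertex \(S\), the polynomial \(\nu_S\) divides \(\nu\). In particular, \(|S|\le1+\deg\nu\) if \(S\) is active.
\end{lemma}

\begin{proof}
Let \(\zeta\in\mathbb C\) have multiplicity \(e\ge0\) in \(\nu\). Suppose that some \(p_S\) has a pole of order \(k>e\) at \(\zeta\), and choose such an \(S\) minimal under inclusion. Then \(S\) is active and is not a leaf. By \eqref{eq:active}, \(D_S\) has a pole of order exactly \(2k\).

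Since \(w_S\ne0\), one child \(A\) is active; let \(B\) be the other. By minimality, \(p_A\) and \(p_B\) have pole order at most \(e\). By \eqref{eq:active}, \(D_A\) has pole order at most \(2e\). Hence \(D_S=D_A+p_B(p_S-p_A)\) has pole order at most \(e+k<2k\), a contradiction.
\end{proof}

\subsection{The Shape of an Optimal Tree}

A vertex with two leaves is called a \emph{pair}, and a vertex with three leaves a \emph{triple}. For a pair \(S=\{x,y\}\), put \(e_S=x+y\).

\begin{lemma}[Symmetric pairing]\label{lem:pairs}
Every leaf belongs to a pair, and \(e_S\) is the same for all pairs.
\end{lemma}

\begin{proof}
We first collect some identities. For a pair \(S=\{x,y\}\), equations \eqref{eq:siblings} and \eqref{eq:leaf} give
\begin{equation}\label{eq:pair}
    p_S=(\alpha-1)(e_S-2t)+\beta.
\end{equation}
For any further leaf \(z\), Newton's formula for the quadratic in \eqref{eq:leaf} reads \(D_z=D_x+p_S(p_z-p_x)+(\alpha-1)\omega_S(z)\). Also \(D_S=D_x+p_y(p_S-p_x)\). If \(U=S\cup\{z\}\) is a triple, substituting these expressions into \(D_S-D_z=p_U(p_S-p_z)\) gives
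\begin{equation}\label{eq:triple}
    \alpha\,\omega_S(z)=(p_S-p_z)(p_x+p_y-p_z-p_U).
\end{equation}
Since \(\omega_S(z)\) is a nonzero constant, \eqref{eq:pair} and \eqref{eq:triple} imply
\begin{equation}\label{eq:divides}
    \nu\mid\nu_S\nu_U\qquad\text{for a triple \(U\) containing the pair \(S\).}
\end{equation}
Furthermore,
\begin{equation}\label{eq:coprime}
    \gcd(\nu_A,\nu_{A\cup\{z\}})=1\qquad\text{if the sibling of \(A\) is a leaf \(z\),}
\end{equation}
because \(W_{A\cup\{z\}}-W_A=w_z/(t-z)\) has no finite zero.

The children of an inactive vertex are both active or both inactive. Descend from the root, and stop at each vertex whose children are active. The vertices at which the descent stops are called \emph{blocks}. They partition \(X\), and \eqref{eq:D} shows that \(D\) vanishes on each of them. The children \(A,B\) of a block therefore satisfy \(D_A=D_B=p_Ap_B\). By \eqref{eq:active},
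\begin{equation}\label{eq:block}
    p_A+p_B=\alpha\,(\xi_A-t)+\beta=\alpha\,(\xi_B-t)+\beta.
\end{equation}

Suppose first that \(\alpha\equiv0\). Then \eqref{eq:block} gives \(\beta=-2t+\cO(1)\) at infinity. By \eqref{eq:pair}, \(p_S\) is bounded at infinity for every pair \(S\). Thus every pair is inactive and \(\beta=e_S-2t\). It follows that all \(e_S\) agree and that \(\nu=1\). By Lemma~\ref{lem:poles}, only leaves are active, so every block is a pair. This is the desired conclusion.

It remains to exclude \(\alpha\not\equiv0\). In that case \(\xi_A=\xi_B\) in \eqref{eq:block}, so no block is a pair. We distinguish three cases.

\smallskip
\emph{Case 1: there is only one pair.}
The internal vertices form a chain \(S_2\subset\cdots\subset S_N=X\), with \(|S_j|=j\). The vertex \(S_{N-1}\) is active, since its sibling is a leaf and \(w_X=0\). By Lemma~\ref{lem:poles} and \eqref{eq:divides}, the polynomial \(\nu_{S_{N-1}}\), of degree \(N-2\ge3\), divides \(\nu_{S_2}\nu_{S_3}\). This forces \(N=5\), \(\deg\nu_{S_3}=2\), and \(\nu_{S_4}=\nu_{S_2}\nu_{S_3}\), contrary to \eqref{eq:coprime}.

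\smallskip
\emph{Case 2: there are at least two pairs, and some pair \(S\) is active.}
Let \(S'\) be any other pair. The zero set of \(p_S\) is \(S\), so \(p_S\ne p_{S'}\). By \eqref{eq:pair},
\[
    p_S-p_{S'}=(\alpha-1)(e_S-e_{S'}).
\]
Hence \(\alpha\not\equiv1\), \(e_S\ne e_{S'}\), and \(\nu\mid\nu_S\nu_{S'}\). Active vertices therefore have at most three leaves.

If a triple \(U\) were active, then \(\nu=\nu_U\) would have degree two. Since \(S'\) was arbitrary, every pair would be active. The pair \(S''\subset U\) would then satisfy \(\nu_{S''}\mid\nu_U\), contrary to \eqref{eq:coprime}. So the children of a block are leaves or pairs. If a block consisted of a pair \(\{x,y\}\) and a leaf \(z\), then subtracting \eqref{eq:pair} from \eqref{eq:block} would give \((\alpha-1)(p_z-p_x-p_y)=0\), which is impossible.

Thus every block consists of two active pairs. Since \(N\ge5\), there are at least four pairs, and they partition \(X\). Their functions \(p\) are distinct, and each has exactly one finite pole. By \eqref{eq:pair}, each is an affine combination of any two others, with constant nonzero coefficients. They must therefore all have the same pole \(\zeta\). Then \(W_{S'}(\zeta)=0\) for all pairs \(S'\), and summation gives \(W_X(\zeta)=0\). This contradicts \(W_X=1/\omega_X\).

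\smallskip
\emph{Case 3: there are at least two pairs, and all pairs are inactive.}
For every pair \(S\) and every leaf \(z\), equations \eqref{eq:pair}, \eqref{eq:leaf}, and \eqref{eq:D} give
\begin{equation}\label{eq:case3}
    D_z=(\alpha-1)\,p_z\,(t+z-e_S),
    \qquad
    D_S=-\alpha\,\omega_S.
\end{equation}
By \eqref{eq:siblings}, two pairs cannot be siblings. The sibling of a deepest pair is therefore a leaf, and \eqref{eq:divides} gives \(\deg\nu\le2\).

Now let \(S\) be any pair. It is not a block, so it lies in an active child \(U\) of a block. By Lemma~\ref{lem:poles}, \(U=S\cup\{z\}\) is a triple and \(\nu_U=\nu\). Let \(B\) be the sibling of \(U\), which is a leaf or an active triple. Since \(p_S=0\), we have \(D_U=D_z\). Hence
\[
    p_Up_B=(\alpha-1)\,p_z\,(t+z-e_S).
\]
The denominator of the right side divides \(\nu\). If \(B\) were a triple, the left side would be \(\omega_U\omega_B/\nu^2\) in lowest terms. Thus \(B\) is a leaf \(b\), and
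\[
    (\alpha-1)\nu=-\omega_S(t)\,\frac{t-b}{t+z-e_S}.
\]
The left side is a polynomial, and \(e_S-z\notin S\) because \(z\notin S\). It follows that \(b=e_S-z\) and \((\alpha-1)\nu=-\omega_S\). This identity determines \(S\), although it holds for at least two pairs. The contradiction completes the proof.
\end{proof}

\begin{thm}[Stencils of minimal cost]\label{thm:main}
Let \(0<r<m\) and \(m\ge3\), and let \(X\) be a stencil of \(n+1\) nodes. If \(X\) is foldable, then \(\kappa(X,t)=n\) for every \(t\notin X\). If \(X\) is not foldable, then \(\kappa(X,t)>n\) for all but finitely many \(t\).
\end{thm}

\begin{proof}
The first assertion is Proposition~\ref{prop:sufficient}. For the second, we show by induction on \(N\) that \(X\) is foldable if \(\kappa(X,t)=N-1\) for infinitely many \(t\). There is nothing to prove for \(N\le4\).

Let \(N\ge5\). There are finitely many binary trees on \(X\), so Assumption~\ref{ass:tree} holds by Proposition~\ref{prop:lower}. By Lemma~\ref{lem:pairs}, after a translation, the leaves are grouped into pairs \(\{-x,x\}\). Apply the scheme at a good target to \(\gamma(s)=\Gamma(s^2)\), where \(\Gamma\) is any smooth curve. The step at the pair \(\{-x,x\}\) has equal arguments and returns \(\Gamma(h^2x^2)\). The remaining \(N/2-1\) steps then approximate \(\Gamma(h^2t^2)\) with error \(\cO((h^2)^{N/2})\). They form a scheme of full order at \((X',t^2)\), where \(X'=\{x^2:x\in X\}\). This holds for infinitely many values of \(t^2\), so \(X'\) is foldable, and hence so is \(X\).
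\end{proof}

\begin{cor}[Equally spaced and Chebyshev nodes]\label{cor:nodes}
Let \(n\ge1\). For \(n+1\) equally spaced nodes, \(n\) steps give full order at every target if and only if \(n\in\{1,2,3,5,7\}\). For the zeros of \(T_{n+1}\), they do so if and only if \(n+1\) has the form \(2^k\) or \(3\cdot2^k\).
\end{cor}

\begin{proof}
An equally spaced stencil of even size \(N\) folds to a multiple of \(\{1,9,\ldots,(N-1)^2\}\). For \(N\ge10\), this set has at least five points and strictly increasing gaps, so it is not foldable. For even \(N\), the zeros of \(T_N\) fold to an affine image of the zeros of \(T_{N/2}\). No stencil of odd size at least five is foldable.
\end{proof}

\section{Arbitrary Stencils}\label{sec:general}

On a general stencil we combine two devices. A few steps of Aitken's elimination \cite{Aitken} bring the samples very close to one another. Richardson extrapolation then removes the effect of curvature from their inductive mean. The nodes of this extrapolation are at our disposal, so it can be done by folding.

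Translate the target to \(0\), write \(X=\{x_1,\ldots,x_N\}\) with \(0\notin X\), and let \(\gamma\) be analytic. Define
\[
    F_0(s;h)=\gamma(s),\qquad
    F_i(s;h)=\mathcal C_{F_{i-1}(\,\cdot\,;h)}(hx_i,s;0).
\]
The values \(F_i(hx_j;h)\), \(j>i\), are obtained from those of \(F_{i-1}\) by \(N-i\) steps. Their parameters \(x_i/(x_i-x_j)\) do not depend on \(h\).

\begin{lemma}[Elimination]\label{lem:elimination}
The map \(F_i\) is analytic near \((0,0)\), and \(F_i(0;h)=\gamma(0)\). In a chart centered at \(\gamma(0)\), it equals \(h^i\) times an analytic function. Moreover, for \(N\ge2\),
\begin{equation}\label{eq:elimcost}
    \kappa(X,t)\le N-1+\kappa(X\setminus\{x_1\},t).
\end{equation}
\end{lemma}

\begin{proof}
The first two statements follow from Lemma~\ref{lem:chord}. Suppose that \(F_{i-1}\) is divisible by \(h^{i-1}\). Since \(F_{i-1}(0;h)=0\), the base point \(F_{i-1}(hx_i;h)\) in \eqref{eq:chord} is \(\cO(h^i)\). The vector \(V\) is \(\cO(h^{i-1})\), and it is multiplied by \(-hx_i\). Hence \(F_i=\cO(h^i)\) uniformly in \(s\), which gives the divisibility. For \eqref{eq:elimcost}, apply a scheme of full order on the remaining nodes to \(F_1(\,\cdot\,;h)\), and use Lemma~\ref{lem:uniform} with \(a=\cO(h)\).
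\end{proof}

\begin{thm}[Subquadratic cost]\label{thm:general}
For every stencil \(X\) of \(N\) nodes and every target \(t\),
\[
    \kappa(X,t)\le\frac{3}{\sqrt2}\,N^{3/2}.
\]
\end{thm}

\begin{proof}
We may assume that \(N\ge3\), \(t=0\notin X\), and \(\gamma\) is analytic. Choose a power of two \(q\ge1\) with \(\sqrt{N/2}\le2q<\sqrt{2N}\), and put
\[
    k=\lfloor N/(2q)\rfloor,\qquad M=N-k,\qquad \eta=h^{k+1}.
\]
Then \(M\ge2\) and \(\eta^{2q}=\cO(h^N)\).

First compute the \(M\) points \(\cZ_j=F_k(hx_j;h)\), \(j>k\), using at most \(kN\) steps. By Lemma~\ref{lem:elimination}, they lie within \(\cO(\eta)\) of \(\gamma(0)\). We work in normal coordinates at \(\cZ_N\); by homogeneity, the constants below do not depend on this base point. The coordinates of \(\cZ_j\) are \(\eta v_j\), with \(v_j\) bounded. Let \(\ell_j\) be the Lagrange weights of \(\{x_{k+1},\ldots,x_N\}\) at \(0\). The \(M\)-th derivative of \(s\mapsto\Log_{\cZ_N}F_k(s;h)\) is \(\cO(h^k)\). The classical interpolation remainder therefore gives
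\begin{equation}\label{eq:linearcombination}
    \eta\sum_{j>k}\ell_jv_j=\Log_{\cZ_N}\gamma(0)+\cO(h^{k+M})
    =\Log_{\cZ_N}\gamma(0)+\cO(h^N).
\end{equation}

It remains to approximate this linear combination by geodesic steps. Let \(\Psi\) be the inductive mean with weights \(\ell_j\). For a fixed \(u>0\), shrink the points toward \(\cZ_N\), average them, and expand again:
\[
    \mathcal W(u)=\GLERP\Bigl(\cZ_N,\,
    \Psi\bigl((\GLERP(\cZ_N,\cZ_j;\sqrt u))_{j>k}\bigr);\,\frac1{\sqrt u}\Bigr).
\]
This costs \(2M-1\) steps, because \(\cZ_N\) itself need not be moved. The coordinates of \(\mathcal W(u)\) are \(\eta\,\Gamma(\eta^2u)\), where \(\Gamma(z)=\Psi(\sqrt z\,v)/\sqrt z\). Since \(\Psi\) is odd, \(\Gamma\) is analytic near \(0\), with bounds that are uniform for bounded \(v\). Its value at \(0\) is \(\sum_j\ell_jv_j\).

Let \(u_1,\ldots,u_q>0\) be translates of the zeros of \(T_q\) by a common constant. They form a foldable stencil. Apply a scheme of full order and cost \(q-1\), with target \(0\), to \(\mathcal W(u_1),\ldots,\mathcal W(u_q)\). Lemma~\ref{lem:uniform}, used with the curve \(\eta\Gamma\) and mesh size \(\eta^2\), shows that the output has coordinates \(\eta\Gamma(0)+\cO(\eta^{2q})\). Together with \eqref{eq:linearcombination}, this proves full order. The total cost is at most
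\[
    kN+q(2M-1)+q-1\le\Bigl(\frac{\sqrt N}{2q}+\frac{2q}{\sqrt N}\Bigr)N^{3/2}
    \le\frac3{\sqrt2}N^{3/2}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:general}
Equally spaced stencils satisfy \(\kappa(X,t)\le\frac34N^{3/2}+\frac32N\). For every \(N\), there is a stencil of \(N\) nodes with \(\kappa(X,t)\le3N\) for all \(t\).
\end{cor}

\begin{proof}
For the first claim, eliminate an end node by \eqref{eq:elimcost} if \(N\) is odd, fold once, and apply Theorem~\ref{thm:general}. The second follows by induction. Translate a stencil of \(M\) nodes and cost at most \(3M\) into \((0,\infty)\), and take both square roots of each node. By \eqref{eq:foldcost}, this gives \(2M\) nodes and cost at most \(4M\). By \eqref{eq:elimcost}, adding any further node gives cost at most \(6M\).
\end{proof}

\section{Accuracy of \texorpdfstring{\(\GFOLD_n\)}{GFOLDn} Uniformly in the Degree}\label{sec:uniform}

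So far the degree has been fixed and the mesh size has tended to zero. We now fix the curve and let the degree grow. It is convenient to represent a subspace with projector \(P\) by the orthogonal reflection \(Q=2P-I\). We need a series for \(\GLERP\) in this representation and a function space adapted to folding.

\begin{lemma}[Series for GLERP]\label{lem:series}
Let \(E-\Delta\) and \(E+\Delta\) be the reflections of an admissible pair. The reflection of their \(\GLERP\) with parameter \((1+x)/2\), \(x\in\bR\), is
\[
    \sum_{i\ge0}\ \prod_{l=1}^{i}\bigl((2l-1)^2-x^2\bigr)\,
    \Delta^{2i}\Bigl(\frac{E}{(2i)!}+\frac{x\Delta}{(2i+1)!}\Bigr).
\]
\end{lemma}

\begin{proof}
Each nonzero principal angle \(\theta\) corresponds to an invariant plane. In a basis of this plane that bisects the angle, \(E\), \(\Delta\), and the required reflection are
\[
    \cos\theta\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
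    \sin\theta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
    \frac{\cos x\theta}{\cos\theta}E+\frac{\sin x\theta}{\sin\theta}\Delta.
\]
For \(|\theta|<\pi/2\), the two quotients equal \({}_2F_1(\frac{1+x}2,\frac{1-x}2;\frac12;\sin^2\theta)\) and \(x\,{}_2F_1(\frac{1+x}2,\frac{1-x}2;\frac32;\sin^2\theta)\), respectively \cite[\S15.4]{DLMF}. Since \(\Delta^2=\sin^2\theta\,I\) on the plane, expanding them gives the formula. On the orthogonal complement of these planes, \(\Delta=0\) and the reflection is \(E\).
\end{proof}

Fix \(\sigma>2\), and put \(c_\sigma=2^{\sigma+1}\sum_{a\ge1}a^{1-\sigma}\). Let \(U_l\) denote the Chebyshev polynomials of the second kind. For \(\rho\ge1\) and a scalar- or matrix-valued function \(g=\sum_{l\ge1}b_lU_{l-1}\), define
\[
    |g|_\rho=c_\sigma\sup_{l\ge1}\,l^\sigma\rho^{l-1}\norm{b_l}_F.
\]
The functions of finite norm form a Banach space. Define the even and odd components of \(g\) by \(g(s)=g^e(u)+s\,g^o(u)\), where \(u=2s^2-1\).

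\begin{lemma}[An algebra stable under folding]\label{lem:algebra}
We have \(\sup_{[-1,1]}\norm{g}_F\le|g|_\rho\), and
\[
    |fg|_\rho\le|f|_\rho|g|_\rho,\qquad
    |g^e|_{\rho^2}\le2|g|_\rho,\qquad
    |g^o|_{\rho^2}\le2^{1-\sigma}\rho^{-1}|g|_\rho.
\]
\end{lemma}

\begin{proof}
The first bound follows from \(|U_{l-1}|\le l\) on \([-1,1]\). The product \(U_{a-1}U_{b-1}\) is the sum of the \(U_{l-1}\) over \(l=|a-b|+1,|a-b|+3,\ldots,a+b-1\). For fixed \(l\) and \(a\), at most \(a\) values \(b\ge a\) contribute, and all of them exceed \(l/2\). The sum of \((ab)^{-\sigma}\rho^{2-a-b}\) over all contributing \((a,b)\) is therefore at most \(c_\sigma l^{-\sigma}\rho^{1-l}\). This gives the product bound.

Finally, \(U_{2l-1}(s)=2sU_{l-1}(u)\) and \(U_{2l}(s)=U_l(u)+U_{l-1}(u)\), with \(U_{-1}=0\). The \(l\)-th coefficients of \(g^e\) and \(g^o\) are thus \(b_{2l-1}+b_{2l+1}\) and \(2b_{2l}\), and the last two bounds follow.
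\end{proof}

\begin{thm}[Accuracy uniformly in the degree]\label{thm:uniform}
For each \(\sigma>2\), there is \(\varepsilon_\sigma>0\), depending only on \(\sigma\), with the following property. Let \(\gamma:[-1,1]\to\Gr(r,m)\) have the projector \(P(s)=\sum_{i\ge0}C_iT_i(s)\). Suppose that, for some \(\rho\ge1\) and \(\varepsilon\le\varepsilon_\sigma\),
\begin{equation}\label{eq:tail}
    \sum_{i\ge l}\norm{C_i}_F\le\varepsilon\,l^{-\sigma}\rho^{-l},\qquad l\ge1.
\end{equation}
Then, for every \(N=n+1=2^k\) and \(t\in[-1,1]\), all steps of \(\GFOLD_n\) applied to the samples of \(\gamma\) are admissible. The projector \(\widehat P(t)\) of the result satisfies
\[
    \bigl\lVert\widehat P(t)-P(t)\bigr\rVert_F\le4c_\sigma\,\varepsilon\,N^{-\sigma}\rho^{-N}.
\]
\end{thm}

\begin{proof}
Put \(Q_0=2P-I\), \(Q_*=Q_0(t)\), and \(\rho_j=\rho^{2^j}\). We apply \eqref{eq:gfold} for all \(s\in(0,1]\), and not only at the nodes. We show inductively that this defines continuous curves of reflections
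\[
    Q_j(s)=Q_*+(s-\tau_j)g_j(s),\qquad -1\le s\le1,
\]
for which \(a_j=\rho_j|g_j|_{\rho_j}\) is small. Below, \(C\) denotes constants that depend only on \(\sigma\).

For \(j=0\), we use the identity
\[
    \frac{T_i(s)-T_i(t)}{s-t}=U_{i-1}(s)+2\sum_{l=1}^{i-1}T_{i-l}(t)U_{l-1}(s).
\]
It shows that the \(l\)-th coefficient of \(g_0\) has norm at most \(4\sum_{i\ge l}\norm{C_i}_F\). Hence \(a_0\le4c_\sigma\varepsilon\).

For the induction step, put \(H=(s-\tau_j)g_j\). Since \(|\tau_j|\le1\) and \(|s|_{\rho_j}\le C\rho_j\), Lemma~\ref{lem:algebra} gives
\[
    |H^e|_{\rho_{j+1}}\le Ca_j,\qquad |H^o|_{\rho_{j+1}}\le Ca_j/\rho_j.
\]
We have \(Q_j(\pm s)=E\pm\Delta\), with \(E=Q_*+H^e(u)\) and \(\Delta=sH^o(u)\). The matrix \(\Delta\) is the difference of the two projectors, so the pair is admissible when \(Ca_j<1\). Apply Lemma~\ref{lem:series} with \(x=\tau_j/s\). The term \(i=0\) is
\[
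    Q_*+H^e+\tau_jH^o=Q_*+(s^2-\tau_j^2)\,g_j^o,
\]
and every later term contains the factor \(s^2-\tau_j^2=(u-\tau_{j+1})/2\). Thus \(Q_{j+1}\) has the required form, with \(g_{j+1}=(g_j^o+K)/2\) and
\[
    K=\sum_{i\ge1}\ \prod_{l=2}^i\bigl((2l-1)^2s^2-\tau_j^2\bigr)\,(H^o)^{2i}
    \Bigl(\frac{Q_*+H^e}{(2i)!}+\frac{\tau_jH^o}{(2i+1)!}\Bigr),
    \qquad s^2=\frac{1+u}2.
\]
As a function of \(u\), the \(l\)-th scalar factor has norm at most \(C(2l-1)^2\rho_j^2\). Moreover, \(\prod_{l\le i}(2l-1)^2\le(2i)!\), and multiplication by the orthogonal matrix \(Q_*\) preserves the norm. For small \(a_j\), it follows that
\[
    |K|_{\rho_{j+1}}\le(1+Ca_j)\sum_{i\ge1}(C\rho_j^2)^{i-1}(Ca_j/\rho_j)^{2i}
    \le Ca_j^2/\rho_{j+1}.
\]
In particular, \(Q_{j+1}\) extends continuously to \(u=-1\). Using the bound for \(g_j^o\) in Lemma~\ref{lem:algebra}, we obtain
\[
    a_{j+1}\le2^{-\sigma}a_j(1+Ca_j).
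\]
If \(\varepsilon_\sigma\) is small enough, this first gives \(a_j\le2^{-j}a_0\), which sustains the induction. It then gives \(a_j\le2^{-\sigma j}a_0\prod_i(1+Ca_i)\le2^{1-\sigma j}a_0\). Finally,
\[
    2\bigl\lVert\widehat P(t)-P(t)\bigr\rVert_F=\norm{\tau_kg_k(0)}_F\le a_k/\rho_k
    \le8c_\sigma\varepsilon N^{-\sigma}\rho^{-N}.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the linear bound]
Under \eqref{eq:tail}, the usual aliasing argument \cite{Trefethen} bounds the error of entrywise polynomial interpolation of \(P\) at the same nodes by \(2\varepsilon N^{-\sigma}\rho^{-N}\). Theorem~\ref{thm:uniform} loses only the factor \(2c_\sigma\). The intrinsic error obeys the same estimate up to a factor \(\pi/(2\sqrt2)\), because \(\theta\le(\pi/2)\sin\theta\) for each principal angle.
\end{remark}

\begin{remark}[Analytic curves]
Suppose that \(P\) extends holomorphically to \(|s|\le R\), with \(\norm{P}_F\le B\) there. For \(h\le R/2\), the Chebyshev coefficients of \(s\mapsto P(hs)\) satisfy \(\norm{C_i}_F\le2B(h/R)^i\). Choose \(c\in(0,1/2]\) such that \(4Bc^l\le\varepsilon_3l^{-3}\) for all \(l\ge1\). For \(h<cR\), condition \eqref{eq:tail} then holds with \(\sigma=3\) and \(\rho=cR/h>1\). Thus every analytic curve has an interval, independent of \(n\), on which all the interpolants \(\GFOLD_n\) are defined and converge geometrically.
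\end{remark}

\section{Comparison with Other Approaches}\label{sec:comparison}

Table~\ref{tab:cost} lists the costs at equally spaced nodes. The entries for \(n=4\) and \(n=6\) follow from \eqref{eq:elimcost} by removing an end node. By Theorem~\ref{thm:main}, they cannot be lowered to \(n\), except possibly at finitely many targets.

\begin{table}[ht]
\centering
\caption{Number of \(\GLERP\) evaluations for order \(n+1\) at equally spaced nodes, for \(t\notin X\).}
\label{tab:cost}
\begin{tabular}{l|ccccccc|c}
\toprule
\(n\) & 1 & 2 & 3 & 4 & 5 & 6 & 7 & general\\
\midrule
\(\GIDER_n\) & 1 & 3 & 6 & 10 & 15 & 21 & 28 & \(n(n+1)/2\)\\
\(\kappa(X,t)\) & 1 & 2 & 3 & \(\le7\) & 5 & \(\le11\) & 7 & \(\le\frac34N^{3/2}+\frac32N\)\\
\bottomrule
\end{tabular}
\end{table}

The saving is larger when the nodes can be chosen. With \(32\) samples, \(\GFOLD_{31}\) uses \(31\) steps in five layers, while \(\GIDER_{31}\) uses \(496\) steps in \(31\) layers. The sufficient condition for admissibility in \cite{Leung} also becomes more restrictive at least exponentially in \(n\), whereas \eqref{eq:tail} does not involve \(n\).

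Tangent-space interpolation based at one of the samples takes \(n\) logarithms and one exponential, and its logarithms can be reused for further targets. It therefore remains cheaper than \(\GFOLD_n\), which takes \(n\) of each. For a single target, however, dispensing with the reference subspace now costs a bounded factor rather than a factor proportional to \(n\). These are counts in exact arithmetic; we have not studied rounding errors.

\section{Conclusion}\label{sec:conclusion}

We have determined the stencils on which \(n\) geodesic steps, with parameters independent of the data and the mesh size, give order \(n+1\) at every target on a curved Grassmann manifold. They are exactly the stencils that repeated folding reduces to at most four nodes. At \(2^k\) Chebyshev nodes, the resulting interpolant also satisfies the classical error bound up to a constant, under a smallness condition that is uniform in the degree and the dimensions.

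For a stencil that is not foldable, our results place the cost between \(n+1\) and \(\cO(n^{3/2})\) at all but finitely many targets. The true growth rate remains open, in particular for equally spaced nodes.

\end{document}
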